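# How smooth must the potential be? Lower bounds for the fast matrix-free Hermite algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a hyperbolic cross of Hermite functions with parameter $K$, Brumm's fast algorithm replaces the Galerkin matrix of a potential $W$ by a function $W(X)$ of noncommuting coordinate matrices. The Galerkin matrix has norm at most $\|W\|_\infty$. For continuous potentials supported in a fixed cube, we prove that the largest value of $\|W(X)\|/\|W\|_\infty$ is $K^{\theta_N+o(1)}$, and we determine the exponent in every dimension $N\ge2$: it equals $\frac14,\frac38,\frac5{12},\frac{11}{24},\dots$. For every $\sigma<N/6$, some compactly supported $C^\sigma$ potential makes $W(X)$ unbounded in $K$. If, instead, potential and vector both have mixed smoothness above $1/2$, we find the exact order of the error. In that scale the potential need not be smoother than the vector.

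## Introduction

The Schrödinger equation

$$i\partial_t\psi=\tfrac12(-\Delta+|x|^2)\psi+W\psi,\qquad x\in\mathbb R^N,\quad N\ge2,\tag{1}$$

can be discretized with tensor-product Hermite functions $\varphi_{\mathbf k}$ indexed by the hyperbolic cross

$$\mathcal K=\{\mathbf k\in\mathbb N_0^N:\ \bar k_1\cdots\bar k_N\le\bar K\},\qquad \bar k:=k+1.$$

Time stepping then requires products of the Galerkin matrix of $W$ with vectors. Faou, Gradinaru and Lubich [6] proposed to approximate these by inserting truncated coordinate matrices into a polynomial approximation of $W$.

Brumm [2] analyzed this algorithm; see also [3, 4]. For vectors with decay of order $\beta$, he gives componentwise error bounds of order $K^{-\beta}$, provided the polynomial degree $R$ satisfies $R\ll K$. He lists as a limitation that the potential has to be much smoother than the solution. A related truncation of intermediate indices is used with pruned bases in chemistry [9]. For arbitrary noncommuting self-adjoint operators, the supremum norm of a function does not control its functional calculus; see Aleksandrov, Nazarov and Peller [1]. That theory gives no lower bounds for the particular matrices considered here, and we know of no earlier ones in terms of the regularity of $W$.

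We ask how far the smoothness assumption can be relaxed, and obtain three answers.

* A bounded perturbation of the potential in a fixed cube is amplified, in the worst case, by $K^{\theta_N+o(1)}$ (Theorem 1), where
$$\theta_N=\frac12-\frac1{4d_N},\qquad d_{2c}=3^{c-1},\quad d_{2c+1}=2\cdot3^{c-1}.\tag{2}$$
* If $6\sigma+2r<N$, the computed product can be unbounded in $K$ for a fixed compactly supported $C^\sigma$ potential and a fixed vector in $H^r$ (Theorem 2). In particular, equal isotropic smoothness below $N/8$ does not guarantee convergence.
* For mixed smoothness $\sigma>1/2$ of the potential and $s>1/2$ of the vector, the worst-case error has exact order $K^{-\min(s,\sigma)/2}$ (Theorem 3).

The first two results have a common cause. Each entry of $W(X)$ is a Gauss–Hermite sum whose numbers of nodes depend on the entry. These numbers carry enough information about the row and column that an oscillatory potential can influence many entries independently.

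Our lower bounds concern the matrix-vector product, as do the theorems of [2]. We make no claim that the time propagation diverges for these potentials, and we do not study the cost of large polynomial degrees.

Section 1 derives the quadrature formula. Section 2 constructs the oscillatory potentials. Section 3 states and proves the three theorems.

## 1 The fast algorithm and Gauss–Hermite quadrature

### 1.1 Coordinate matrices

We use the unscaled Hermite basis and identify functions with their coefficient vectors. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the associated operator norm, and $P_{\mathcal K}$ is the orthogonal projection onto the indices in $\mathcal K$. The cube $\Omega=[-L,L]^N$ is fixed. Implied constants may depend on $N$, $L$ and the smoothness parameters, but not on $K$.

Let $X^{(l)}=P_{\mathcal K}x_lP_{\mathcal K}$, acting on the range of $P_{\mathcal K}$, and let $E_l(\xi)$ be its eigenprojections. For continuous $W$, put

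$$W(X)=\sum_{\xi_1,\dots,\xi_N}W(\xi_1,\dots,\xi_N)\,E_1(\xi_1)\cdots E_N(\xi_N).$$

For polynomials, this is the matrix applied in [2]. For general $W$, it is the limit of those matrices under uniform polynomial approximation on $[-L_K,L_K]^N$, where $L_K=\sqrt{2\bar K}+1$. This larger cube contains all the points $\xi$ and has the size that [2] requires for the unscaled basis. The cube $\Omega$ serves only to contain supports.

### 1.2 Standard estimates

We regard the $n$-point Gauss–Hermite rule as a positive measure $Q_n$ on the zeros of $\varphi_n$, normalized so that $\varphi_0,\dots,\varphi_{n-1}$ is an orthonormal basis of $L^2(Q_n)$. We write $Q_{\mathbf n}=Q_{n_1}\otimes\dots\otimes Q_{n_N}$. The following facts are classical [10, 12].

**(F1)** Uniformly for $|x|\le L$, with numbers $\lambda_k\asymp\bar k^{-1/4}$,
$$\varphi_k(x)=\lambda_k\Big(\cos\big(\sqrt{2k+1}\,x-k\pi/2\big)+O(\bar k^{-1/2})\Big).$$

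**(F2)** The nodes of $Q_n$ are at least $\pi/\sqrt{2n+1}$ apart. Every subinterval of $[-\sqrt n,\sqrt n]$ of length $\pi/\sqrt n$ contains a node. The nodes in $[-\sqrt n,\sqrt n]$ have weights $\asymp n^{-1/2}$.

We also use the divisor bound [8]: an integer $m\le\bar K$ has at most $K^{o(1)}$ ordered factorizations into $N$ positive factors.

### 1.3 One quadrature rule for each entry

On a full tensor index set, insertion coincides with a single product rule [2, Lemma 1], [11]. On $\mathcal K$, define

$$n_l(\mathbf j,\mathbf k)=\left\lfloor\frac{\bar K}{\bar k_1\cdots\bar k_{l-1}\,\bar j_{l+1}\cdots\bar j_N}\right\rfloor,\qquad 1\le l\le N.\tag{3}$$

Call $(\mathbf j,\mathbf k)$ *admissible* if $j_l,k_l<n_l(\mathbf j,\mathbf k)$ for all $l$. This implies $\mathbf j,\mathbf k\in\mathcal K$.

**Lemma 1.** *For admissible pairs,*
$$W(X)_{\mathbf{jk}}=\int W\varphi_{\mathbf j}\varphi_{\mathbf k}\,dQ_{\mathbf n(\mathbf j,\mathbf k)}.$$
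*All other entries vanish.*

*Proof.* Only values on a finite grid occur, so by linearity we may take $W=f_1\otimes\dots\otimes f_N$. On a line of $\mathcal K$ in direction $l$ with $n$ elements, $X^{(l)}$ is the $n\times n$ Hermite Jacobi matrix $J_n$. Its functions have entries $f(J_n)_{jk}=\int f\varphi_j\varphi_k\,dQ_n$.

In the product $f_1(X^{(1)})\cdots f_N(X^{(N)})$, only the $l$th factor changes the $l$th index. When it acts, the other indices are $k_1,\dots,k_{l-1},j_{l+1},\dots,j_N$. The corresponding line has $n_l(\mathbf j,\mathbf k)$ elements. ∎

## 2 Construction of oscillatory potentials

### 2.1 Nodes of different rules

Put $I=[L/4,L/2]$ and
$$Z_\nu=\{(n,\xi):\ 2^{-N}\nu\le n\le\nu,\ \xi\in I,\ \varphi_n(\xi)=0\}.$$
This set has $\asymp\nu^{3/2}$ elements. We need to know that they do not cluster much.

**Lemma 2.** *As $\nu\to\infty$, there are $O(\nu^{3/2}\log^2\nu)$ pairs $(n,\xi),(n',\xi')\in Z_\nu$ with $|\xi-\xi'|\le\nu^{-3/2}$.*

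*Proof.* *Reduction to integers:* Put $U=\sqrt\nu$. By the min-max principle, the $u$th Dirichlet eigenvalue of $-d^2/dy^2+ty^2$ on $(-1,1)$ is $(\pi u/2)^2+r_u(t)$, where $r_u(0)=0$ and $r_u$ is $1$-Lipschitz.

For $(n,\xi)\in Z_\nu$, the function $\varphi_n(\xi y)$ is a Dirichlet eigenfunction for $t=\xi^4$, with eigenvalue $(2n+1)\xi^2$. Thus, for some $u$,
$$2n+1=\frac{\pi^2u^2}{4\xi^2}+\rho_u(\xi),\qquad \rho_u(\xi)=\xi^{-2}r_u(\xi^4).\tag{4}$$
The functions $\rho_u$ are bounded and Lipschitz on $I$, uniformly in $u$. Hence $u\asymp U$. Moreover, $(n,u)$ determines $\xi$, because $\varphi_n$ has $u-1$ zeros in $(-\xi,\xi)$.

For a pair as in the statement, set $\tau=(u'/u)^2$. Then (4) gives
$$(2n'+1)-\tau(2n+1)=\rho_{u'}(\xi)-\tau\rho_u(\xi)+O(1/U).\tag{5}$$
Fix $u,u'$, and confine $\xi$ to one of $O(U)$ intervals of length $1/U$. By (4), $n$ lies in an interval of length $O(U)$. The right side of (5) is constant up to $O(1/U)$, so $n$ determines $n'$. Subtracting the solution with the least $n$ from any other gives integers $m,m'$ with
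$$1\le m\lesssim U,\qquad |m'-\tau m|\lesssim1/U.\tag{6}$$
The number of pairs is therefore $O(U^3+UT)$, where $T$ counts the quadruples $(u,u',m,m')$ satisfying (6).

*Counting:* We split by common divisors, as Fouvry and Iwaniec do in [7]. Let $M\le m<2M$, $\gcd(u,u')=g$ and $\gcd(m,m')=h$. There are $O(U^2/g^2)$ values of $\tau$, with gaps $\gtrsim g^2/U^2$. There are $O(M^2/h^2)$ values of $m'/m$, with gaps $\gtrsim h^2/M^2$. By (6), the two values differ by $O(1/(UM))$. The number of such quadruples is thus
$$\lesssim\min\Big(\frac{U^2}{g^2},\frac{M^2}{h^2}\Big)+\frac{UM}{g^2h^2}\lesssim\frac{UM}{gh}.$$
Summation over $g,h\lesssim U$ and dyadic $M\lesssim U$ yields $T\lesssim U^2\log^2U$. ∎

### 2.2 Potentials that distinguish the entries

For numbers $a_l,b_l\ge1$, define the boxes
$$\mathcal I=\{\mathbf k:a_l\le\bar k_l<2a_l\ \forall l\},\qquad \mathcal J=\{\mathbf j:b_l\le\bar j_l<2b_l\ \forall l\},\tag{7}$$
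and put
$$A_l=\prod_{i<l}a_i,\qquad B_l=\prod_{i>l}b_i,\qquad \nu_l=\frac{\bar K}{A_lB_l},\qquad G=\prod_{l=1}^N a_lb_l\asymp|\mathcal J||\mathcal I|.$$

**Lemma 3.** *Let each $a_l$ and $b_l$ either equal $1$ or tend to infinity with $K$. Assume:*

1. *$\max(a_l,b_l)\log K\le\nu_l\le\bar K^{1/2}\log K$ for all $l$.*
2. *There is a set $\mathcal E\subset\mathcal J\times\mathcal I$ with $|\mathcal E|\gtrsim G$ such that each level set of $\mathbf n(\mathbf j,\mathbf k)$ in $\mathcal E$ is covered by $K^{o(1)}$ boxes with sides $O(\sqrt{b_l})$ in $j_l$ and $O(\sqrt{a_l})$ in $k_l$.*

*Then, for every $\varepsilon>0$ and all large $K$, there are a real smooth $W$ supported in $\Omega$ and a unit vector $v$ supported in $\mathcal I\subset\mathcal K$ such that*
$$\|W(X)v\|\ge G^{1/4}K^{-\varepsilon},\qquad \|W\|_{C^\sigma}\lesssim\big(\max_l\nu_l\big)^{3\sigma/2}\quad(\sigma\ge0).$$

*Proof.* For large $K$, all pairs in $\mathcal J\times\mathcal I$ satisfy $2^{-N}\nu_l\le n_l\le\nu_l$ and are admissible. In direction $l$, divide $I$ into equal cells of length between $\frac12\nu_l^{-3/2}$ and $\nu_l^{-3/2}$.

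Consider the triples $(\mathbf j,\mathbf k,\xi)$ where $(\mathbf j,\mathbf k)\in\mathcal E$ and $\xi\in I^N$ is a node of $Q_{\mathbf n(\mathbf j,\mathbf k)}$. Give each triple its quadrature weight as mass. By (F2), the total mass is $\asymp G$.

*Removing small values:* Discard a triple if the cosine in (F1), evaluated at $\xi_l$, has modulus below $2\eta$ for some nonzero $k_l$ or $j_l$. For given $k_l$, this excludes $O(\sqrt{a_l})$ intervals of total length $O(\eta)$. Their $Q_{n_l}$-measure is $O(\eta+\sqrt{a_l/\nu_l})=O(\eta)+o(1)$. The same holds for $j_l$. We fix $\eta>0$ so small that at most half of the mass is lost.

*Removing crowded cells:* Fix $\delta>0$. Discard a triple if, for some $l$, the cell of $\xi_l$ contains more than $K^\delta$ elements of $Z_{\nu_l}$. By Lemma 2, such cells contain at most $\nu_l^{3/2}K^{-\delta+o(1)}$ elements in total.

A given value of $n_l$ arises from $O(1+K/\nu_l^2)$ values of the denominator in (3). The indices absent from that denominator can be chosen in $O(G\nu_l/K)$ ways. By the divisor bound and assumption 1, at most $GK^{o(1)}/\nu_l$ pairs have this value of $n_l$. The mass lost in direction $l$ is therefore at most
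$$\frac{GK^{o(1)}}{\nu_l}\cdot\nu_l^{-1/2}\cdot\nu_l^{3/2}K^{-\delta}=o(G).$$
The retained triples still have mass $\gtrsim G$.

*Blocks without cancellation:* When $a_l>1$, cut the range of $k_l$ into intervals of length $\asymp\sqrt{a_l}$ on which $\sqrt{2k_l+1}$ varies by at most $\eta/L$. Split each interval into residue classes modulo $4$. Taking products partitions $\mathcal I$ into blocks $\mathcal B$. Partition $\mathcal J$ into blocks $\mathcal A$ in the same way.

For each product cell $\Gamma$, let $\chi_\Gamma\ge0$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $\Gamma$ and supported in the threefold enlargement of $\Gamma$. Put
$$S(\Gamma,\mathcal A,\mathcal B)=\sum_{\mathbf j\in\mathcal A,\ \mathbf k\in\mathcal B}\chi_\Gamma(X)_{\mathbf{jk}}.$$

Suppose that the retained triples in $\mathcal A\times\mathcal B\times\Gamma$ have mass $\mu>0$. On $\mathcal A\times\mathcal B\times\operatorname{supp}\chi_\Gamma$, each phase in (F1) differs from its value at a retained triple by at most $\eta/2+o(1)$ modulo $2\pi$. Also, $\varphi_0\gtrsim1$ on $[-L,L]$. Hence $\varphi_{\mathbf j}\varphi_{\mathbf k}$ has one sign and modulus $\gtrsim G^{-1/4}$ on this whole set. Since the quadrature weights are positive, Lemma 1 gives
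$$|S(\Gamma,\mathcal A,\mathcal B)|\gtrsim G^{-1/4}\mu.$$

The retained triples with $\xi\in\Gamma$ use at most $K^{N\delta}$ values of $\mathbf n$. By assumption 2, they meet at most $K^{N\delta+o(1)}$ pairs of blocks. Consequently,
$$\sum_\Gamma\max_{\mathcal A,\mathcal B}|S(\Gamma,\mathcal A,\mathcal B)|\ge G^{3/4}K^{-N\delta-o(1)}.\tag{8}$$

*Choice of signs:* Let $v=\sum\epsilon_{\mathcal B}\mathbf 1_{\mathcal B}$ and $w=\sum\epsilon'_{\mathcal A}\mathbf 1_{\mathcal A}$, with independent uniform random signs. Then
$$S(\Gamma,\mathcal A,\mathcal B)=\mathbb E\big[\epsilon'_{\mathcal A}\epsilon_{\mathcal B}\,(w,\chi_\Gamma(X)v)\big].$$
Thus $\mathbb E\sum_\Gamma|(w,\chi_\Gamma(X)v)|$ is at least the left side of (8). Fix signs for which the sum is at least its expectation, and set
$$W=\sum_\Gamma\operatorname{sgn}\big((w,\chi_\Gamma(X)v)\big)\,\chi_\Gamma .$$
Since $\|v\|\|w\|\asymp G^{1/2}$, we obtain $\|W(X)v\|/\|v\|\ge G^{1/4}K^{-N\delta-o(1)}$. Take $\delta<\varepsilon/N$ and normalize $v$.

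The bumps have bounded overlap. This gives the $C^\sigma$ estimate for integer $\sigma$, and interpolation gives the other cases. ∎

To verify assumption 2 we shall use the following consequence of (3), valid on $\mathcal J\times\mathcal I$:
$$\frac{\bar k_l}{\bar j_{l+1}}=\frac{n_l}{n_{l+1}}\Big(1+O\big(\nu_l^{-1}+\nu_{l+1}^{-1}\big)\Big).\tag{9}$$

## 3 Error analysis

### 3.1 Bounded potentials

Define the amplification factor
$$\Lambda_N(K)=\sup\{\|W(X)\|:\ W\text{ continuous},\ \operatorname{supp}W\subset\Omega,\ |W|\le1\}.$$
By linearity, it measures the sensitivity of the algorithm to perturbations of any potential within $\Omega$. For the Galerkin matrix, and for insertion on a full index set, the corresponding factor is at most $1$.

**Theorem 1.** *Let $N\ge2$, and let $\theta_N$ be given by (2). For every $\varepsilon>0$ and all large $K$,*
$$K^{\theta_N-\varepsilon}\le\Lambda_N(K)\lesssim K^{\theta_N}(\log K)^N.$$

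*Proof.* Split rows and columns into $O((\log K)^N)$ dyadic boxes each. For the upper bound, it suffices to show that each nonzero submatrix $Y$ on boxes (7) has norm $O(K^{\theta_N})$.

*Partition into rectangles:* Fix $1\le p\le q\le N$. Classify the admissible pairs in $\mathcal J\times\mathcal I$ by
$$k_1,\dots,k_{q-1},\qquad j_{p+1},\dots,j_N,\qquad\mathbf n(\mathbf j,\mathbf k).$$
Once the first two lists are fixed, $n_l$ is determined for $p\le l\le q$. It depends only on $\mathbf k$ for $l>q$, and only on $\mathbf j$ for $l<p$. Each class is therefore a Cartesian product $\mathcal A\times\mathcal B$. The number of classes is
$$\lesssim A_qB_p\prod_{l>q}\frac{\bar K}{A_l}\prod_{l<p}\frac{\bar K}{B_l}.$$

Let $v_{\mathcal B}$ and $w_{\mathcal A}$ be the restrictions of two vectors to such a class. Use (F1) and $Q_n([-L,L])\lesssim1$ in the variables with a fixed index, and discrete orthonormality in the others. This gives
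$$\int_\Omega|v_{\mathcal B}|^2dQ_{\mathbf n}\lesssim A_q^{-1/2}\|v_{\mathcal B}\|^2,\qquad\int_\Omega|w_{\mathcal A}|^2dQ_{\mathbf n}\lesssim B_p^{-1/2}\|w_{\mathcal A}\|^2.$$
By Lemma 1, the class contributes $O\big((A_qB_p)^{-1/4}\|w_{\mathcal A}\|\|v_{\mathcal B}\|\big)$ to $(w,Yv)$. The rectangles are disjoint, so $\sum\|w_{\mathcal A}\|^2\|v_{\mathcal B}\|^2\le\|w\|^2\|v\|^2$. The Cauchy–Schwarz inequality yields
$$\|Y\|^2\lesssim(A_qB_p)^{1/2}\prod_{l>q}\frac{\bar K}{A_l}\prod_{l<p}\frac{\bar K}{B_l}.\tag{10}$$

*Choice of $p$ and $q$:* Write $\bar K/A_l=\bar K^{\alpha_l}$ and $\bar K/B_l=\bar K^{\alpha'_l}$. With $z=\lceil N/2\rceil$, put
$$D=\max_{q\ge z}\Big(\alpha_q-2\sum_{l>q}\alpha_l\Big),\qquad D'=\max_{p\le z}\Big(\alpha'_p-2\sum_{l<p}\alpha'_l\Big).$$
Then (10) gives $\|Y\|^4\lesssim\bar K^{2-D-D'}$. Induction from $l=N$ and from $l=1$, respectively, shows that
$$\alpha_l\le3^{N-l}D\quad(l\ge z),\qquad\alpha'_l\le3^{l-1}D'\quad(l\le z).$$
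Since an admissible pair exists, $A_{l+1}B_l\le\bar K$ for $l<N$. Equivalently, $\alpha_{l+1}+\alpha'_l\ge1$.

If $N=2c$, the case $l=c$ gives $1\le3^{c-1}(D+D')$. If $N=2c+1$, adding the cases $l=c$ and $l=c+1$ gives $2\le4\cdot3^{c-1}(D+D')$. In both cases $D+D'\ge1/d_N$, which proves the upper bound.

*Extremal boxes:* Put $\kappa=\bar K/\log K$ and choose
$$\begin{aligned}N=2c:&\qquad a_c=\kappa^{1/2},&&a_{c+i}=\kappa^{3^{-i}}&&(1\le i<c),\\ N=2c+1:&\qquad a_c=\kappa^{1/4},&&a_{c+1+i}=\kappa^{3^{-i}/2}&&(0\le i<c).\end{aligned}$$
All other $a_l$ equal $1$, and $b_l=a_{N+1-l}$. Summing the geometric series gives, in both cases,
$$G=\kappa^{2-1/d_N},\qquad\nu_{c+1}=\kappa^{1/2}\log K,\qquad\nu_{l+1}=\sqrt{a_l}\,\log K\quad(c<l<N).$$
Together with $\nu_l=\nu_{N+1-l}$, this verifies assumption 1 of Lemma 3.

*Recovering the indices:* We check assumption 2 with $\mathcal E=\mathcal J\times\mathcal I$. Let $\mathbf n$ be given.

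For even $N$, the value $n_{c+1}=\lfloor\bar K/\bar k_c\rfloor$ leaves $O(1)$ choices of $k_c$. For odd $N$, it leaves $O(1)$ choices of the product $\bar k_c\bar j_{c+2}$, hence $K^{o(1)}$ choices of the two factors.

After this choice, $j_{l+1}$ is known for all $l>c$, because the remaining such indices are zero. For $c<l<N$, formula (9) then determines $k_l$ up to $O(a_l/\nu_{l+1})=O(\sqrt{a_l})$. The argument for $\mathbf j$ is symmetric.

Lemma 3 with $\sigma=0$ now gives the lower bound, since $G^{1/4}=\kappa^{\theta_N}$ and $\varepsilon$ is arbitrary. ∎

### 3.2 Potentials of isotropic smoothness

**Theorem 2.** *Let $N\ge2$, $\sigma,r\ge0$ and $\varepsilon>0$. For all large $K$, there are a real $W$ supported in $\Omega$ and a vector $v=P_{\mathcal K}v$ with*
$$\|W\|_{C^\sigma}\le1,\qquad\|v\|_{H^r(\mathbb R^N)}\le1,\qquad\|W(X)v\|\ge K^{\frac{N-6\sigma-2r}{2N+4}-\varepsilon}.$$
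*If $6\sigma+2r<N$, there are a real $W\in C^\sigma$ supported in $\Omega$ and $v\in H^r(\mathbb R^N)$, both independent of $K$, such that*
$$\limsup_{K\to\infty}\|W(X)P_{\mathcal K}v-Wv\|=\infty.$$

*Proof.* Put $a=(\bar K/\log K)^{1/(N+2)}$ and
$$a_1=b_2=a^2,\qquad a_l=b_{l+1}=a\quad(2\le l<N),\qquad a_N=b_1=1.$$
Then $G=a^{2N}$ and $\nu_l=a^2\log K$ for every $l$, so assumption 1 of Lemma 3 holds.

Let $\mathcal E$ consist of the pairs with $\gcd(\bar k_l,\bar j_{l+1})=1$ for $2\le l<N$. Coprime pairs have density $6/\pi^2$, so $|\mathcal E|\gtrsim G$. By (9), $\mathbf n$ determines each fraction $\bar k_l/\bar j_{l+1}$ up to $O(a^{-2})$. Distinct fractions with denominators below $2a$ are at least $(2a)^{-2}$ apart. This leaves $O(1)$ choices of $k_2,\dots,k_{N-1},j_3,\dots,j_N$.

For each choice, $n_1$ and $n_2$ determine $j_2$ and $k_1$ up to $O(1)$. Hence assumption 2 holds.

Lemma 3 provides $W$ and a unit vector $v$ with
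$$\|W(X)v\|\ge a^{N/2}K^{-\varepsilon/2},\qquad\|W\|_{C^\sigma}\le a^{3\sigma}K^{o(1)}.$$
All Hermite indices of $v$ are below $2a^2$, so $\|v\|_{H^r}\lesssim a^r$. Normalizing proves the first assertion. The second follows by applying the uniform boundedness principle first in $W$ and then in $v$. ∎

*Remarks:* For the same $W$ and $v$, the Galerkin product $P_{\mathcal K}WP_{\mathcal K}v$ converges to $Wv$.

Linear growth in $N$ is the correct order for the required smoothness. Fourier inversion writes $W(X)$ as a superposition of the unitary matrices $e^{i\omega_1X^{(1)}}\cdots e^{i\omega_NX^{(N)}}$, so
$$\|W(X)\|\lesssim\|\widehat W\|_{L^1}.\tag{11}$$
The right side is finite for compactly supported $W\in C^\sigma$ with $\sigma>N/2$. The critical exponent for boundedness thus lies in $[N/6,N/2]$.

For $N\ge5$, amplification already occurs at polynomial degrees $R=o(K)$. Take the bounded potential produced by Lemma 3 in the last proof, and let $R=\lceil K^{1/2+3/(N+2)+\varepsilon}\rceil$. By Jackson's theorem, polynomials of degree $R$ in each variable approximate it on $[-L_K,L_K]^N$ with error $O((L_K\nu_1^{3/2}/R)^m)$ for every fixed $m$, hence with error $O(K^{-2})$. By Lemma 1, each entry then changes by $O(K^{-2})$, and the matrix by $o(1)$. We obtain polynomials that are uniformly bounded on the whole interpolation cube, but whose inserted matrices have norm $\gtrsim K^{N/(2N+4)-\varepsilon}$.

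### 3.3 Potentials of mixed smoothness

Let $H^\sigma_{\rm mix}$ be the Hilbert tensor product of $N$ copies of $H^\sigma(\mathbb R)$. For vectors, put
$$\|v\|_s^2=\sum_{\mathbf k}(\bar k_1\cdots\bar k_N)^s|v_{\mathbf k}|^2.$$
We call the univariate space with this norm $\mathcal H^s$. Its norm is equivalent to $\|v\|_{H^s}+\||x|^sv\|$, see [13]. Thus $s$ and $\sigma$ both count derivatives per variable.

**Theorem 3.** *For $N\ge2$ and $s,\sigma>1/2$, as $K\to\infty$,*
$$\sup_{\|W\|_{H^\sigma_{\rm mix}}\le1,\ \|v\|_s\le1}\|W(X)P_{\mathcal K}v-P_{\mathcal K}Wv\|\asymp K^{-\min(s,\sigma)/2}.$$
*The upper bound also holds with $Wv$ in place of $P_{\mathcal K}Wv$. The lower bound already holds for real $W$ supported in $\Omega$ and $v=P_{\mathcal K}v$.*

*Proof.* For the upper bound we may assume $\sigma=s$.

*Univariate multiplication:* Let $\mathcal Z=H^s(\mathbb R;\mathcal H^s)$, a space of functions $F(x,y)$, and let $\widehat F(\omega)\in\mathcal H^s$ be the Fourier transform in $x$. With $P_n$ the projection onto the indices below $n$, define
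$$\mathcal MF=\frac1{\sqrt{2\pi}}\int e^{i\omega y}\widehat F(\omega)\,d\omega,\qquad\mathcal M_nF=\frac1{\sqrt{2\pi}}\int e^{i\omega J_n}P_n\widehat F(\omega)\,d\omega,$$
and $\mathcal M_0=0$. Thus $\mathcal MF(y)=F(y,y)$ and $\mathcal M_n(f\otimes g)=f(J_n)P_ng$.

Since $s>1/2$, the Cauchy–Schwarz inequality in $\omega$ bounds these maps uniformly from $H^s(\mathbb R;L^2)$ to $L^2$. It also gives $\||y|^s\mathcal MF\|\lesssim\|F\|_{\mathcal Z}$. Transforming in both variables and using
$$\int(1+\omega^2)^{-s}(1+(\zeta-\omega)^2)^{-s}d\omega\lesssim(1+\zeta^2)^{-s},$$
we likewise obtain $\|\mathcal MF\|_{H^s}\lesssim\|F\|_{\mathcal Z}$. Hence $\mathcal M:\mathcal Z\to\mathcal H^s$ is bounded.

*Univariate error:* We claim that
$$\|(\mathcal M_n-\mathcal M)F\|\lesssim\bar n^{-s/2}\|F\|_{\mathcal Z},\qquad\|\mathcal M_nF\|_s\lesssim\|F\|_{\mathcal Z}.\tag{12}$$
The second estimate follows from the first, because
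$$\|\mathcal M_nF\|_s\le\|\mathcal MF\|_s+n^{s/2}\|\mathcal M_nF-P_n\mathcal MF\|.$$
For the first, we may assume $n\ge2$ and $\|F\|_{\mathcal Z}=1$. Split $F$ into three orthogonal parts.

The part with Hermite indices at least $n/2$ has norm $O(n^{-s/2})$ in $H^s(\mathbb R;L^2)$, which suffices.

Next take indices below $n/2$ and frequencies $|\omega|\le\sqrt n/24$. If $g$ has such indices and $m=\lfloor n/2\rfloor$, then $J_n^ig=y^ig$ for $i\le m$. Since $\|J_n\|\le\sqrt{2n}$, Taylor's formula gives
$$\|(e^{i\omega J_n}-e^{i\omega y})g\|\le\frac{2(|\omega|\sqrt{2n})^m}{m!}\|g\|\le2^{1-m}\|g\|.$$
This part contributes an exponentially small error.

The remaining part $F_0$ has indices below $n/2$ and satisfies $\|F_0\|_{L^2(\mathbb R;\mathcal H^s)}\lesssim n^{-s/2}$. Sobolev embedding gives $|F_0(y,y)|\lesssim\|F_0(y,\cdot)\|_s$, so $\|\mathcal MF_0\|\lesssim n^{-s/2}$. It remains to estimate
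$$\|\mathcal M_nF_0\|^2=\int|F_0(y,y)|^2dQ_n(y).$$
Rescale the inequality $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|f|^2\lesssim\|f\|_{H^s}^2$ and apply it to each Hermite coefficient. By (F2), the nodes with $|\xi|\le\sqrt n$ contribute
$$\lesssim n^{-1/2}\sum_\xi\|F_0(\xi,\cdot)\|_s^2\lesssim\|F_0\|^2_{L^2(\mathbb R;\mathcal H^s)}+n^{-s}\|F_0\|_{\mathcal Z}^2\lesssim n^{-s}.$$
Let $E$ be the spectral projection of $J_n$ onto the other nodes. For integer $t\ge0$, the three-term recurrence gives
$$\|EP_ng\|\le n^{-t/2}\|J_n^tP_ng\|\lesssim n^{-t/2}\|g\|_t.$$
Interpolation yields $\|EP_ng\|\lesssim n^{-s/2}\|g\|_s$. As $E$ commutes with $e^{i\omega J_n}$, we conclude that $\|E\mathcal M_nF_0\|\lesssim n^{-s/2}$. This proves (12).

*Passage to $N$ variables:* We use the telescoping argument familiar from sparse grids [5]. Regard $W\otimes v$ as an element of $\mathcal Z^{\otimes N}$. Define
$$T_l:\ \mathcal Z^{\otimes l}\otimes(\mathcal H^s)^{\otimes(N-l)}\to\mathcal Z^{\otimes(l-1)}\otimes(\mathcal H^s)^{\otimes(N-l+1)}$$
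as follows. Expand in the Hermite indices $k_i$ of the factors $i\ne l$, and put $m=\prod_{i\ne l}\bar k_i$. On each component, apply $\mathcal M_n$ with $n=\lfloor\bar K/m\rfloor$ to the $l$th factor. Define $T_l^\infty$ in the same way with $\mathcal M$. Then
$$T_1\cdots T_N(W\otimes v)=W(X)P_{\mathcal K}v,\qquad T_1^\infty\cdots T_N^\infty(W\otimes v)=Wv.$$
These identities are immediate for product potentials and extend by linearity and density.

By (12), the maps $T_l$ are uniformly bounded. Call a norm *weak* if every $\mathcal H^s$ in it is replaced by $L^2$. The maps $T_l^\infty$ are bounded between the weak norms. From the original norm to the weak norm, $T_l-T_l^\infty$ has norm $\lesssim\sup_m(\bar nm)^{-s/2}\le\bar K^{-s/2}$. The upper bound now follows from
$$T_1\cdots T_N-T_1^\infty\cdots T_N^\infty=\sum_{l=1}^NT_1^\infty\cdots T_{l-1}^\infty(T_l-T_l^\infty)T_{l+1}\cdots T_N.$$

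*Lower bounds:* Fix a smooth $\chi\ge0$ supported in $(0,L)$ and equal to $1$ on $I$. Let $f$ be a sum of $\asymp\sqrt K$ disjoint nonnegative bumps in $I$, of height $1$ and width $\asymp K^{-1/2}$, which avoid the nodes of $Q_{\bar K}$. Then
$$W=K^{-\sigma/2}f\otimes\chi\otimes\dots\otimes\chi$$
is bounded in $H^\sigma_{\rm mix}$. Lemma 1 gives $W(X)_{\mathbf{00}}=0$, whereas $(\varphi_{\mathbf0},W\varphi_{\mathbf0})\asymp K^{-\sigma/2}$.

Finally, let $W=\chi\otimes\dots\otimes\chi$ and $v=\sum_{k\in\mathcal B}\varphi_{(k,0,\dots,0)}$. Here $\mathcal B$ consists of $\asymp\sqrt K$ multiples of $4$ in $(K/2,K]$ on which $\sqrt{2k+1}$ varies by at most $1/(4L)$. In these columns $n_2\le1$, and the only node of $Q_1$ is $0$. Hence $W(X)v=0$.

On the part of $I$ where the cosine in (F1) for the first element of $\mathcal B$ exceeds $1/2$, all $\varphi_k$ with $k\in\mathcal B$ are $\gtrsim K^{-1/4}$. Therefore $(v,Wv)\gtrsim|\mathcal B|^2K^{-1/2}\asymp\|v\|^2$. This gives $\|P_{\mathcal K}Wv\|\gtrsim\|v\|\gtrsim K^{-s/2}\|v\|_s$. ∎

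*Remark:* Let $s>1/2$, $W\in C([0,T];H^s_{\rm mix})$ and $\|\psi(0)\|_s<\infty$. Multiplication by $W$ is bounded for $\|\cdot\|_s$, and the oscillator group preserves this norm. So the solution of (1) has bounded $\|\psi(t)\|_s$ on $[0,T]$. Theorem 3, the bound (11) and Gronwall's lemma show that the semi-discrete solution computed with $W(X)$ from $P_{\mathcal K}\psi(0)$ has $L^2$ error $O(K^{-s/2})$. This is the worst-case order of the orthogonal projection itself.

## Conclusion

As far as accuracy is concerned, the requirement that the potential be smoother than the solution can be dropped for mixed smoothness above $1/2$. Some regularity is nevertheless indispensable. Bounded potentials in a fixed cube can be amplified by a power of $K$ with the sharp exponent $\theta_N$, and the number of isotropic derivatives needed to prevent amplification is proportional to the dimension. The exact critical Hölder exponent, which lies between $N/6$ and $N/2$, remains open.
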